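# ℓ₂-ℓ₀ Minimization Is Hard for Every Incoherent Redundant Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact continuous penalty for ℓ₀-regularized least squares may depend on the matrix but not on the data. When the columns are orthogonal, the CEL0 penalty makes the problem convex and easy. Can the same be achieved for some matrix of compressed sensing? Existing hardness results do not decide this, since each of them builds its own matrix. We prove that the answer is negative for every matrix with $N$ columns, coherence at most $N^{-\varepsilon}$ and a kernel of nearly linear dimension. It is also negative for every matrix with at least twice as many columns as rows and the restricted isometry property of nearly optimal order. On each such matrix, any binary quadratic problem with $N^{\gamma}$ variables, $\gamma=\gamma(\varepsilon)>0$, can be encoded in the data alone. Hence, unless NP ⊆ P/poly, no preprocessing of the matrix makes the problem tractable. This applies in particular to spikes and sines. Finally, an exact penalty with a convex objective exists for every matrix, but for these matrices it cannot be evaluated efficiently.

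**Key words** ℓ₀-regularized least squares, exact penalties, incoherent dictionaries, restricted isometry property, hardness with preprocessing, Schur complements

## 1 Introduction

We study the minimization of
$$G_{\ell_0}(x)=\tfrac12\|Ax-d\|^2+\lambda\|x\|_0 \tag{1}$$
when $A\in\mathbb R^{M\times N}$, $M\le N$, is fixed and only $d\in\mathbb R^M$ varies. This is the usual situation in signal processing, where $A$ describes a device or a dictionary. After rescaling, we may assume that the columns $a_i$ have unit norm and that $\lambda=1/2$.

Soubies, Blanc-Féraud and Aubert [22] characterized the separable continuous penalties $\Phi$ for which
$$\tilde G(x)=\tfrac12\|Ax-d\|^2+\Phi(x) \tag{2}$$
has, for all $d$, the same global minimizers as (1) and no new local minimizers. Their rule is that $\Phi$ may depend on $A$ but not on $d$. The lower limit of their class, the CEL0 penalty [21], makes (2) convex when the columns are orthogonal. Later work treats other data terms [14] and shows that, for well-conditioned problems and favourable data, a sparse critical point is the global minimizer [6, 7].

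For which other matrices can a penalty designed from $A$, separable or not, make (1) easy for all data? Some special structures are known to be tractable [9, 12]. Among redundant matrices, the natural candidates are those closest to orthogonal, namely those with small coherence $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$ or with the restricted isometry property. They allow the recovery of sparse signals [13] and approximate solutions for arbitrary data [17, 23].

The known lower bounds do not exclude these candidates. Sparse approximation is NP-hard [11, 20] and hard to approximate [15, 19], but these reductions encode the instance in the matrix. Zhang, Wainwright and Jordan [27] use one fixed, specially built matrix of each size, as Bruck and Naor [5] did for linear codes. Çivril [8] constructs hard dictionaries of small coherence. He points out that they are not those of compressed sensing and asks for barriers in that setting. All these results show that *some* matrices are hard. To rule out a tractable design, one has to show that *all* matrices of a class are hard.

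**Contributions and outline** Given $\varepsilon\in(0,1)$, we find $\gamma>0$ such that every large matrix satisfying one of the following hypotheses is hard:

- **(H1)** $\mu\le N^{-\varepsilon}$ and $\dim\ker A\ge N^{1-\gamma}$.
- **(H2)** $N\ge2M$ and, for some integer $k\ge\max\{N^\varepsilon,MN^{-\gamma}\}$, the Gram matrix of any set of at most $k$ columns has its spectrum in $[1/2,3/2]$.

More precisely, the data alone can make (1) reproduce any binary quadratic problem in $\lfloor N^\gamma\rfloor$ variables (Theorem 7). Unless NP ⊆ P/poly, one can therefore neither compute the minimum of (1) nor recognize a minimizer, whatever has been precomputed from $A$ (Theorem 8).

Hypothesis (H1) requires no randomness, tightness or algebraic structure. It covers the union of the identity with a cosine or Hadamard basis, and every equiangular tight frame with $N\ge 2M$. Neither of its two conditions can be dropped (Remark 9).

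The proof uses the fact that large coefficients force a set of columns into the solution, which replaces the Gram matrix by a Schur complement. Section 2 shows that a Gram matrix with evenly spread entries has Schur complements with any prescribed small pattern. Section 3 produces such a matrix from one whose off-diagonal mass is only slightly spread. Section 4 finds the latter inside an arbitrary incoherent matrix, shields it from the other columns, and proves the main theorems. Section 5 returns to exact penalties.

The idea of finding a small hard instance inside a given large object appears, for random graphs, in [10]. Lemma 1 is a weighted form of dependent random choice [16], and Lemma 3 is in the spirit of flattening lemmas [3].

**Notations and definitions**

- $Q=A^TA$. Subscripts denote submatrices and subvectors, and $\|\cdot\|$ is the Euclidean or operator norm. $P_{\mathcal W}$ is the orthogonal projector onto $\mathcal W$.
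- $\Gamma(S)=\operatorname{dist}(d,\operatorname{span}A_S)^2+|S|$, so that $2\min G_{\ell_0}=\min_S\Gamma(S)$.
- $C/F=C_{F^cF^c}-C_{F^cF}C_{FF}^{-1}C_{FF^c}$. A *minor* of $C$ is a principal submatrix of some $C/F$. A minor of a minor is a minor. The matrix $Q/F$ is the Gram matrix of the remaining columns projected orthogonally to $\operatorname{span}A_F$.
- A symmetric matrix $C$ is *admissible* if its spectrum lies in $[1/2,3/2]$. Its minors are then admissible. We write $C=D+E$, with $D$ the diagonal part, so that $\|E\|\le1$.
- An admissible matrix of order $u$ is *$\rho$-flat* if $\sum_{i,l}|E_{il}|\ge\rho u^{3/2}$.
- $\psi_t(X)=\big(\sum_{i\ne l}\min\{X_{il}^2,t\}\big)^{1/2}$. This function is subadditive and at most $\|X\|_F$.
- A *sample at rate $\pi$* keeps each element independently with probability $\pi$. An event is *overwhelming* if it fails with probability smaller than any fixed negative power of $N$.
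- A task is *tractable* for a sequence of matrices if it is performed by Boolean circuits of size polynomial in $N$ and in the number of input and output bits. The circuits may depend arbitrarily on $A$.

Throughout, $N$ is large in terms of $\varepsilon$, and
$$\beta=\frac{\varepsilon}{120},\qquad \omega=\beta\,7^{-\lceil2/\beta\rceil},\qquad \alpha=\frac{\omega}{160},\qquad \gamma=\frac\alpha2\,8^{-\lceil1/\alpha\rceil},$$
$$K=N^\beta,\qquad B=N^\alpha,\qquad n=\lfloor N^\gamma\rfloor\le K^{1/10},\qquad t_0=N^{-\varepsilon/2}=K^{-60}.$$

## 2 Analysis of flat Gram matrices

In this section $C=D+E$ is $\rho$-flat of order $u$, and we assume that $\Delta:=1/(\rho\sqrt u)\le n^{-2}$. Given indices $v_1,\dots,v_n$ and a pair $e=\{a,b\}\subseteq\{1,\dots,n\}$, define $g_e\in\mathbb R^u$ by
$$g_e(j)=E_{v_aj}E_{v_bj}.$$
Passing to $C/\{j\}$ changes the entry $(v_a,v_b)$ by $-g_e(j)/D_{jj}$. We first choose the $v_a$ so that these entries can be moved independently.

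**Lemma 1.** *There are distinct $v_1,\dots,v_n$ such that $\|g_e\|_1\ge\rho^2/(10n^2)$ for all $e$, and*
$$\sum_{e=\{a,b\}}\Big(|E_{v_av_b}|+\Big|\sum_jg_e(j)\Big|+\|g_e\|+\sum_{f\ne e}|\langle g_e,\operatorname{sgn}g_f\rangle|\Big)\le5n^4\Delta. \tag{3}$$

*Proof.* Let $\sigma_j=\sum_i|E_{ij}|$ and $\Sigma=\sum_j\sigma_j^2\ge\rho^2u^2$. Draw $j_0$ with law $\sigma_j^2/\Sigma$. Then draw $v_1,\dots,v_n$ independently with law $|E_{ij_0}|/\sigma_{j_0}$.

The pair $(v_a,v_b)$ equals $(i,l)$ with probability $\sum_j|E_{ij}E_{lj}|/\Sigma$. Hence $\|g_e\|_1<\rho^2/(10n^2)$ has probability at most $1/(10n^2)$, and the first claim fails with probability at most $1/20$.

Let $y$ be a function of $(v_a)_{a\ne b}$ with $\|y\|\le1$. The columns of $E$ have norm at most one, so the Cauchy–Schwarz inequality gives
$$\mathbb E|y_{v_b}|\le\mathbb E\,\frac1{\sigma_{j_0}}=\frac{\sum_j\sigma_j}{\Sigma}\le\sqrt{u/\Sigma}\le\Delta. \tag{4}$$
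Each term in (3) has the form $|y_{v_b}|$. For the last kind of term, we name the elements of $e$ so that $b\notin f$. The four kinds correspond to $y_i$ equal to
$$E_{iv_a},\qquad (E^2)_{iv_a},\qquad\Big(\sum_jE_{ij}^2E_{v_aj}^2\Big)^{1/2},\qquad\sum_jE_{ij}E_{v_aj}\operatorname{sgn}g_f(j),$$
and all these vectors have norm at most one. There are at most $n^4/4$ terms, so (3) fails with probability at most $1/20$. Finally, (4) applied to a coordinate vector gives $\mathbb P(v_a=v_b)\le\Delta$. A collision thus has probability at most $1/2$. □

**Theorem 2** (prescribed Schur complements). *Take $v_1,\dots,v_n$ from Lemma 1. Let $0<p\le1/(100n)$, $s=p\rho^2/(10n^4)$ and $w_e\in[-1,1]$. Put each $j$ in $F$ independently with probability*
$$p_j=D_{jj}\Big(p+s\sum_ew_e\frac{\operatorname{sgn}g_e(j)}{\|g_e\|_1}\Big). \tag{5}$$
*With probability at least $4/5$, the set $F$ contains no $v_a$ and, for all $e=\{a,b\}$,*
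$$\big|(C/F)_{v_av_b}+sw_e\big|\le60n^4(\Delta+p^{3/2}).$$

*Proof.* The bracket in (5) lies in $[p/2,3p/2]$. Thus $p_j\le3p$ and $p_j/D_{jj}^2\le3p$, and $F$ contains some $v_a$ with probability at most $0.03$. Outside this event, the identity $C_{FF}^{-1}=D_{FF}^{-1}-D_{FF}^{-1}E_{FF}C_{FF}^{-1}$ gives $(C/F)_{v_av_b}=E_{v_av_b}-Y_e+R_e$, where
$$Y_e=\sum_{j\in F}\frac{g_e(j)}{D_{jj}},\qquad R_e=E_{v_aF}D_{FF}^{-1}E_{FF}C_{FF}^{-1}E_{Fv_b}.$$
We have
$$\mathbb EY_e=sw_e+p\sum_jg_e(j)+\sum_{f\ne e}\frac{sw_f}{\|g_f\|_1}\langle g_e,\operatorname{sgn}g_f\rangle,\qquad\operatorname{Var}Y_e\le3p\|g_e\|^2.$$
Since $s\le\|g_f\|_1$, (3) bounds both $|E_{v_av_b}-\mathbb EY_e+sw_e|$ and $\sum_e\mathbb E|Y_e-\mathbb EY_e|$ by $5n^4\Delta$.

To bound $R_e$, let $y_j=1_{j\in F}E_{jv_a}/D_{jj}$. As $E_{jj}=0$, the variable $(Ey)_j$ is independent of the event $j\in F$. Hence
$$\mathbb E\|(Ey)_F\|^2\le3p\,\mathbb E\|y\|^2\le9p^2.$$
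Moreover $\mathbb E\|E_{Fv_b}\|^2\le3p$ and $\|C_{FF}^{-1}\|\le2$, so $\mathbb E|R_e|\le11p^{3/2}$. By Markov's inequality,
$$\sum_e\big(|Y_e-\mathbb EY_e|+|R_e|\big)\le50n^4\Delta+60n^2p^{3/2}$$
with probability at least $0.9$. The result follows. □

## 3 When the Gram matrix is well conditioned

An incoherent Gram matrix can be far from flat. For instance, it may be supported on a graph without short cycles. The next lemma shows that either it has a flat block, or a Schur complement spreads its entries further.

**Lemma 3.** *Let $C$ be admissible of order $r$, with $\psi_t(C)^2\ge mr$, where $0<m\le1$ and $0<t\le m^2/4$. Then at least one of the following holds, with $c>0$ an absolute constant:*

1. *$C$ has an $m^2/(32K)$-flat principal submatrix of order at least $m/(2t\sqrt K)$;*
2. *$\psi_{t/K}(C/F)^2\ge cm^6r$ for some set $F$, possibly empty.*

*Proof.* Let $T_{il}=\min\{E_{il}^2,t\}$. Both $T$ and $T^2$ have entries in $[0,t]$ and row sums at most one. By the Cauchy–Schwarz inequality, the entries of $T^2$ sum to at least $m^2r$. Its diagonal contributes at most $m^2r/4$.

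*First case: the entries of $T^2$ larger than $t/K$ sum to at least $m^2r/4$.* Then $\operatorname{tr}T^4\ge m^2rt/(4K)$, so $(T^4)_{ii}\ge m^2t/(4K)$ for some $i$. Let $w$ and $w'$ be the $i$th columns of $T/t$ and $T^2/t$. They satisfy $w^TTw'\ge m^2/(4Kt)$ and belong to the polytope
$$\Big\{w\in[0,1]^r:\ \sum_l w_l\le\lceil1/t\rceil\Big\}.$$
We can replace them by vertices, which are binary, without decreasing $w^TTw'$. The union $J$ of the two supports has size $u\le4/t$, and $\sum_{J\times J}T_{il}\ge m^2/(4Kt)$. The inequality $T_{il}\le t$ gives $u\ge m/(2t\sqrt K)$. The inequality $T_{il}\le\sqrt t\,|E_{il}|$ gives
$$\sum_{J\times J}|E_{il}|\ge\frac{m^2}{4Kt^{3/2}}\ge\frac{m^2}{32K}u^{3/2}.$$

*Second case: they sum to less than $m^2r/4$.* Then $\sum_{i\ne l}\min\{(T^2)_{il},t/K\}\ge m^2r/2$. Write $\psi=\psi_{t/K}$. Let $\Xi$ be a diagonal matrix of independent uniform signs, and let $Y=E\Xi D^{-1}E$. The entry $Y_{il}$ is a Rademacher sum of variance at least $\frac49(T^2)_{il}$. By the Paley–Zygmund inequality, $Y_{il}^2\ge\frac29(T^2)_{il}$ with probability at least $1/12$. Thus $\mathbb E\psi(Y)^2\ge m^2r/108$, and we fix $\Xi$ such that $\psi(Y)\ge m\sqrt r/11$.

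Colour the indices uniformly at random with $q=\lceil220^2/m^2\rceil$ colours, and split each colour according to the sign in $\Xi$. This gives classes $F_1,\dots,F_{2q}$, with signs $\xi_a$ and coordinate projectors $\Pi_a$. Let $E'=\sum_a\Pi_aE\Pi_a$. Since $\mathbb E\|E'\|_F^2\le r/q$, we can fix a colouring with $\|E'\|_F\le m\sqrt r/220$. The matrix $C'=D+E'$ is admissible. Set
$$Z_a=(\mathrm{Id}-\Pi_a)E\Pi_aC'^{-1}E(\mathrm{Id}-\Pi_a).$$
This is $C_{F_a^cF_a^c}-C/F_a$, padded with zeros. With $L=\Xi C'^{-1}$, we have
$$\sum_a\xi_aZ_a=ELE-E'LE-ELE'+E'LE'.$$
Each of the last three terms has Frobenius norm at most $2\|E'\|_F$, and $\|ELE-Y\|_F\le4\|E'\|_F$. Therefore
$$\frac{m\sqrt r}{22}\le\psi(Y)-10\|E'\|_F\le\sum_a\psi(Z_a)\le\sum_{a=1}^{2q}\big(\psi(C)+\psi(C/F_a)\big).$$
One of these $4q$ terms is at least $m\sqrt r/(88q)$, which gives the second alternative. □

**Theorem 4** (existence of a flat minor). *Let $C$ be admissible of order $r\in[1,N]$, with $\psi_{t_0}(C)^2\ge N^{-\omega}r$. Then $C$ has a $1/(32K^3)$-flat minor of order at least $K^{58}$.*

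*Proof.* For $0\le a\le a_*=\lceil2/\beta\rceil$, let $t_a=t_0K^{-a}$ and $m_a=N^{-7^a\omega}$. Then $m_a\ge1/K$ and $t_a\le m_a^2/4$, and $m_{a+1}\le cm_a^6$ for $a<a_*$. Apply Lemma 3 repeatedly. As long as its second alternative occurs, step $a$ yields a minor, of some order $r_a\ge1$, with $\psi_{t_a}^2\ge m_ar_a$. This is impossible for $a=a_*$, since $\psi_{t_{a_*}}^2\le r_{a_*}^2N^{-2}<r_{a_*}/K$. Hence the first alternative occurs at some step. The resulting minor has order at least $K^{60}/(2K^{3/2})\ge K^{58}$. □

## 4 Extension to an arbitrary incoherent matrix

Two difficulties remain. The matrix $Q$ is singular and may have very large eigenvalues. Moreover, the data cannot forbid a column, and a column that is harmless at first may become useful once many others are forced into the solution.

We use the matrix Chernoff inequalities [25, Theorem 1.1]. Let $X$ be a sum of independent positive semidefinite matrices of order at most $N$ and norm at most $R$. Then
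$$\mathbb P(\|X\|\ge t)\le N2^{-t/R}\quad\text{if }t\ge6\|\mathbb EX\|, \tag{6}$$
$$\mathbb P(\lambda_{\min}(X)\le\tfrac12)\le Ne^{-1/(8R)}\quad\text{if }\mathbb EX=\mathrm{Id}. \tag{7}$$
The following lemma is a crude form of the random restriction estimates of [4, 24].

**Lemma 5.** *Let $H$ be symmetric of order at most $N$, with zero diagonal and entries bounded by $\eta\le1/36$. Let $\Lambda\ge1$, and let $J$ satisfy $\|H_{JJ}\|\le\Lambda$ and $\|H_{Ji}\|^2\le\Lambda$ for all $i$. Let $U$ be a sample of $J$ at rate $\pi\le\eta^4/\Lambda^4$. With probability at least $1-2N2^{-1/\sqrt\eta}$, the restriction of $H$ to $U\cup T$ has norm at most $2\sqrt\eta$ for all $T$ with $|T|\le1/\sqrt\eta$.*

*Proof.* Sample $U_1\subseteq J$ and then $U\subseteq U_1$, both at rate $\sqrt\pi$. By the scalar case of (6), $\|H_{U_1i}\|^2\le\eta^{3/2}$ for all $i$, except with probability $N2^{-1/\sqrt\eta}$. Given such a $U_1$, apply (6) to $\sum_{i\in U}H_{U_1i}H_{U_1i}^T$, whose mean has norm at most $\eta^2$. We get $\|H_{UU}\|^2\le\|H_{U_1U}\|^2\le\eta$, except with the same probability. For $T$ disjoint from $U$, both $H_{UT}$ and $H_{TT}$ have Frobenius norm at most $\sqrt\eta$. □

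**Proposition 6** (a shielded set of columns). *Under (H1), there are disjoint sets $F_0$ and $U\ne\emptyset$ such that:*

1. *for every $T$ with $|T|\le n+1$ and every $z$ supported in $F_0\cup U\cup T$,*
$$\|Az\|^2\ge(1-n^{-4})\|z_{F_0\cup U}\|^2; \tag{8}$$
2. *$C=(Q/F_0)_{UU}$ is admissible and $\psi_{t_0}(C)^2\ge N^{-\omega}|U|$.*

*Proof.* Define the deficiency of a set $Y$ by
$$\delta(Y)=\operatorname{tr}(\mathrm{Id}-Q_{YY})_+=\operatorname{tr}(Q_{YY}-\mathrm{Id})_+ .$$
By interlacing, deleting an index lowers $\delta$ by at most one. By Ky Fan's principle, every subspace $\mathcal W$ satisfies
$$\sum_{i\in Y}\|P_{\mathcal W}a_i\|^2\le\dim\mathcal W+\delta(Y). \tag{9}$$

*Step 1: choice of a scale.* Let $\zeta_j=N^{-2\gamma8^j}$ for $0\le j\le\lceil1/\alpha\rceil$. The last of these numbers is $1/B$. Let $r_j$ be the least size of a nonempty set $Y$ with $\delta(Y)\ge\zeta_j|Y|$. It exists because the set of all columns has deficiency at least $\dim\ker A$. Since $1\le r_j\le N$, some $j$ has $r_{j+1}\ge r_j/B$. With $\zeta=\zeta_j$, we obtain a nonempty set $I$ such that
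$$\delta(I)\ge\zeta|I|,\qquad\delta(Y)\le\zeta^8|Y|\quad\text{for all }Y\text{ with }|Y|<|I|/B. \tag{10}$$
Here $\zeta\le n^{-2}$ and $\zeta^8\ge1/B$. Since $\delta(I)\le\mu|I|^2$, we also have $|I|\ge N^\varepsilon/B$.

*Step 2: layers of dangerous columns.* Let $\mathcal W_0$ be spanned by the eigenvectors of $A_IA_I^T$ with eigenvalue above $B^3$. Then $\dim\mathcal W_0\le|I|/B^3$. Put $\theta=\zeta^6$, $X_0=\emptyset$, and
$$\mathcal W_\ell=\mathcal W_0+\operatorname{span}A_{X_\ell},\qquad X_{\ell+1}=\{i\le N:\ \|P_{\mathcal W_\ell}a_i\|^2>\theta\}\supseteq X_\ell.$$
Let $b=\lceil2|I|/(\theta B^3)\rceil$, so that $(n+2)b<|I|/B$. We claim that $|X_{\ell+1}\setminus X_\ell|<b$ for $\ell\le n+1$. Otherwise, take the first $\ell$ for which this fails, and a set $Y$ of $b$ elements of that layer. Apply (9) to $\mathcal W_\ell$ and $X_\ell\cup Y$, and subtract $|X_\ell|$ from both sides. With (10), this gives
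$$\theta b<\dim\mathcal W_0+\delta(X_\ell\cup Y)\le|I|/B^3+\zeta^8(n+2)b\le\theta b,$$
a contradiction. Thus $I'=I\setminus X_{n+2}$ misses at most $|I|/B$ elements of $I$.

*Step 3: proof of (8).* Let $F_0$ be a sample of $I'$ at rate $\pi_0=B^{-17}$. Let $U$ be a sample of $J=I'\setminus F_0$ at rate $\pi_1=B^{-76}$. Both $F_0$ and $F_0\cup U$ are samples of $I'$ at rate at most $B^{-16}$. Let $U_*$ denote either of them.

Fix $\ell\le n+1$ and consider the vectors $P_{\mathcal W_\ell^\perp}a_i$ for $i\notin X_{\ell+1}$. Their squared norms lie in $[1-\theta,1]$, and their inner products are bounded by $\mu+\theta\le2\theta$. Those indexed by $I'$ form a matrix of squared norm at most $B^3$. Apply Lemma 5 to the off-diagonal part of their Gram matrix, with $\eta=2\theta$ and $\Lambda=B^3$. With overwhelming probability, for all $\ell\le n+1$,
$$\|P_{\mathcal W_\ell^\perp}Az\|^2\ge(1-3\zeta^3)\|z\|^2 \tag{11}$$
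whenever $z$ is supported in $U_*\cup T'$, with $|T'|\le n+1$ and $T'\cap X_{\ell+1}=\emptyset$.

Now let $T$ be any set with $|T|\le n+1$. It misses one of the $n+2$ layers $X_{\ell+1}\setminus X_\ell$. For this $\ell$, the projection in (11) annihilates the columns of $T\cap X_\ell$, and the other elements of $T$ lie outside $X_{\ell+1}$. This proves (8).

*Step 4: the matrix $Q'=(Q/F_0)_{JJ}$.* By (11) for $F_0$, we have $Q'_{ii}\ge1-3\zeta^3$. Hence the off-diagonal entries of $Q'$ are bounded by $\mu+3\zeta^3\le4\zeta^3$.

We bound $\|Q'\|$ by the usual argument for column sampling (see [2]). Let $\Sigma=A_{I'}A_{I'}^T$, $\nu=\lceil\log^2N\rceil$ and $L=(\pi_0\Sigma+\nu\,\mathrm{Id})^{-1/2}$. Apply (7), with $R=1/\nu$, to the matrices $1_{i\in F_0}La_ia_i^TL$ together with $\nu$ copies of $L^2$. With overwhelming probability,
$$A_{F_0}A_{F_0}^T+\nu\,\mathrm{Id}\succeq\tfrac12(\pi_0\Sigma+\nu\,\mathrm{Id}).$$
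Testing this on vectors orthogonal to $\operatorname{span}A_{F_0}$ gives $\|Q'\|\le\nu/\pi_0\le B^{18}$.

With overwhelming probability, $|F_0|\le|I|/B$. Since $Q'\preceq Q_{JJ}$, we then have
$$\operatorname{tr}(\mathrm{Id}-Q')_+\ge\delta(J)\ge\zeta|I|/2,\qquad\text{so}\qquad\|Q'-\mathrm{Id}\|_F^2\ge\zeta^2|I|/4.$$
If $i\in S\subseteq J$ and $|S|\le1/t_0$, then $0\preceq Q'_{SS}\preceq(1+\mu/t_0)\mathrm{Id}$. It follows that
$$\sum_{l\in S}(Q'-\mathrm{Id})_{il}^2\le(1+\mu/t_0)Q'_{ii}-2Q'_{ii}+1\le4\zeta^3.$$
Thus each row has fewer than $1/(2t_0)$ off-diagonal entries with square above $t_0$. Together with the diagonal entry, they contribute at most $4\zeta^3$ to $\|Q'-\mathrm{Id}\|_F^2$. Consequently $\psi_{t_0}(Q')^2\ge\zeta^2|I|/5$.

*Step 5: the set $U$.* Condition on a set $F_0$ with the above properties. Lemma 5, with $\eta=4\zeta^3$ and $\Lambda=B^{18}$, shows that $C=Q'_{UU}$ is admissible with overwhelming probability. The ratio $\psi_{t_0}(C)^2/\psi_{t_0}(Q')^2$ lies in $[0,1]$ and has mean $\pi_1^2$. With probability at least $\pi_1^2/2$, it is therefore at least $\pi_1^2/2$, and then
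$$\psi_{t_0}(C)^2\ge\pi_1^2\zeta^2|I|/10\ge N^{-\omega}|I|.$$
This event has inverse polynomial probability, so it intersects all the overwhelming events above. □

We can now state the main results. A *binary quadratic function* is
$$q(z)=\sum_ab_az_a+\sum_{a<b}c_{ab}z_az_b,\qquad z\in\{0,1\}^n,$$
with rational coefficients in $[-1,1]$.

**Theorem 7** (encoding in the data). *Let $A$ satisfy (H1) or (H2). There are a set $V=\{v_1,\dots,v_n\}$ and a number $s\in[N^{-\varepsilon/5},n^{-10}]$ with the following property. For every binary quadratic function $q$, there are a set $F$ disjoint from $V$ and a rational vector $x^\star$ with support $F\cup V$ such that, for $d=Ax^\star$:*

1. *for all $Z\subseteq V$, the set $S_Z=F\cup(V\setminus Z)$ satisfies*
$$\big|\Gamma(S_Z)-|F|-n-s\,q(1_Z)\big|\le\frac{s}{8n};$$
2. *every other set $S$ satisfies $\Gamma(S)\ge|F|+n+1/4$.*

*A randomized polynomial-time algorithm finds such an $x^\star$ with probability at least $3/4$, given $q$ and a string of polynomial length that depends only on $A$.*

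*Proof.* We assume (H1). The changes needed for (H2) are given in Appendix A.

*Construction.* Proposition 6 and Theorem 4 give a minor of $Q$ of order $u\ge K^{58}$ that is $\rho$-flat, with $\rho=1/(32K^3)$. Thus $\Delta\le32K^{-26}$. Apply Theorem 2 to it with $p=K^{-16}$ and $w_{\{a,b\}}=-c_{ab}/2$. Then $s=K^{-22}/(10240\,n^4)$, which lies in the stated range.

Let $F$ be the union of $F_0$, the indices eliminated by Schur complements in Theorem 4, and the random set of Theorem 2. We have $F\cup V\subseteq F_0\cup U$. With probability at least $4/5$, the admissible matrix $R=(Q/F)_{VV}$ satisfies
$$|R_{ab}-sc_{ab}/2|\le sn^{-4}\quad(a<b),\qquad1-n^{-4}\le R_{aa}\le1, \tag{12}$$
where the diagonal bound comes from (8). Set
$$x^\star_{v_a}=y_a:=\sqrt{(1+sb_a)/R_{aa}}=1+O(n^{-4}).$$
Draw the entries $x_j^\star$, $j\in F$, independently and uniformly from $\{1,\dots,4^N\}$.

*The sets $S_Z$.* The off-diagonal entries of $R$ are bounded by $s$. By (12),
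$$\begin{aligned}\operatorname{dist}(d,\operatorname{span}A_{S_Z})^2&=y_Z^T\big(R/(V\setminus Z)\big)y_Z=y_Z^TR_{ZZ}y_Z+O(s^2n^3)\\&=|Z|+s\,q(1_Z)+O(sn^{-2}).\end{aligned}$$
This proves the first statement. For the second, we may assume $|S|\le|F|+n$.

*Other sets containing $F$.* Write $S=S_Z\cup T$, where $T$ is nonempty and disjoint from $F\cup V$. Then $|T|\le n$. If $x$ is supported in $S$, then $x^\star-x$ equals $y_Z$ on $Z$. By (8), $\|d-Ax\|^2\ge(1-n^{-4})\|y_Z\|^2\ge|Z|-1/2$. Hence $\Gamma(S)\ge|F|+n+1/2$.

*Sets not containing $F$.* Choose $T\subseteq S\setminus F$ of size $\min\{|S\setminus F|,n+1\}$. Then $|F\cup T|>|S|$. Let $z$ be supported in $F\cup T$. Inequality (8) gives $\|Az\|\ge\|z_F\|/2$, and incoherence gives $\|Az\|\ge\|z_T\|/2-\sqrt N\|z_F\|$. Therefore
$$\|Az\|\ge\|z\|/(8\sqrt N). \tag{13}$$
By counting dimensions, $\operatorname{span}A_{F\cup T}$ contains a unit vector $h$ orthogonal to $\operatorname{span}A_S$. By (13),
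$$\|A_F^Th\|=\|A_{F\cup T}^Th\|\ge1/(8\sqrt N),$$
so $|\langle a_j,h\rangle|\ge1/(8N)$ for some $j\in F$. Given the other entries of $x^\star$, at most $N^2$ integer values of $x_j^\star$ make $\langle h,d\rangle^2<N+1$. A union bound over $S$ shows that all these sets have $\Gamma(S)\ge N+1$, except with probability $N^22^{-N}$.

*Computation.* Everything chosen before (5) is independent of $q$. We store these sets and numbers, and the matrix $A$, to $N^2$ bits. Sampling (5) at this precision changes the law of $F$ negligibly. Since $Q_{FF}\succeq\frac12\mathrm{Id}$, we can compute rational approximations of the $y_a$ within $N^{-2}$. They change $\Gamma(S_Z)$ by $O(nN^{-2})=o(s/n)$ and leave the rest of the proof intact. □

**Theorem 8** (hardness for each matrix). *Assume NP ⊄ P/poly. Consider any sequence of matrices satisfying (H1) or (H2) for a fixed $\varepsilon$, with sizes $N_1<N_2<\cdots$ such that $N_{j+1}\le N_j^{O(1)}$. None of the following tasks is tractable for this sequence:*

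1. *given $d$, estimate $\min G_{\ell_0}$ within the additive error $\lambda N^{-\varepsilon}$;*
2. *given $d$ and $k$, estimate $e_k=\min_{\|x\|_0\le k}\|Ax-d\|^2$ within the factor $1+N^{-\varepsilon}$;*
3. *given $x$, decide whether $x$ minimizes $G_{\ell_0}$ for the noiseless data $d=Ax$.*

*Proof.* We reduce from the question of whether a graph has an independent set of size $\kappa$. Choose a matrix of polynomial size for which $n$ exceeds the number of vertices. Add vertices adjacent to all others until there are $n-1$ of them, and define $q$ by
$$n\,q(z)=(\kappa-\tfrac12)z_n+(1-2z_n)\sum_{a<n}z_a+2\sum_{\text{edges }ab}z_az_b.$$
If the independent set exists, then $\min q\le-1/(2n)$. Otherwise $q(z)\ge1/(2n)$ for all $z\ne0$.

Apply Theorem 7. If there is no such independent set, $x^\star$ is the unique minimizer and $\min\Gamma=|F|+n$. If there is one, $x^\star$ is not a minimizer and
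$$\min\Gamma\le|F|+n-\frac{3s}{8n}\le|F|+n-N^{-\varepsilon/4}.$$
Tasks 1 and 3 distinguish these cases. So does task 2, because $\min\Gamma=\min_k(e_k+k)$, the optimal $k$ has $e_k\le2n$, and the estimates can be rescaled to be upper bounds. Replacing $d$ by a rational vector within $N^{-2}$ changes each distance by at most $N^{-2}$, which preserves the gap.

A tractable task would thus give randomized polynomial-size circuits for an NP-complete problem. Amplifying and fixing the random bits [1] gives NP ⊆ P/poly. □

**Remark 9.** *Both parts of (H1) are needed, up to the values of the exponents.*

- *Let $A$ be block diagonal with blocks $[\mathrm{Id}_b,H_b]$, where $H_b$ is a normalized Hadamard matrix. Then $N=2M$ and $\mu=b^{-1/2}$, and (1) is solved in time $4^bN^{O(1)}$. Coherence $N^{-o(1)}$ is therefore compatible with time $2^{N^{o(1)}}$.*
- *Let each block consist of the $b=\lceil N^\varepsilon\rceil+1$ vertices of a centred regular simplex. Then $\mu\le N^{-\varepsilon}$ and $\dim\ker A=N/b$. Within a block, the residual is the sum of squared deviations from their mean of the data coordinates outside $S$. For each size, an optimal complement of $S$ is consecutive in sorted order, so (1) is solved in polynomial time.*

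## 5 Exact continuous penalties analysis

Call a continuous function $\Phi$, independent of $d$, *exact* if, for all $d$,
$$\min\tilde G=\min G_{\ell_0},\qquad\arg\min G_{\ell_0}\subseteq\arg\min\tilde G\subseteq\operatorname{conv}(\arg\min G_{\ell_0}).$$
This includes the penalties of [22, Theorem 13] and does not require separability. By Theorem 8, computing $\min\tilde G$ is intractable for all of them. The obstruction is purely computational, because all non-global local minimizers can always be removed.

**Proposition 10.** *Every matrix $A$ has an exact penalty for which $\tilde G$ is convex for all $d$.*

*Proof.* Let
$$h(b)=\max_S\big(\tfrac12b_S^TQ_{SS}^{-1}b_S-\lambda|S|\big),$$
where $S$ ranges over the sets of linearly independent columns. This function is convex and $h(b)\ge\frac12\|b\|_\infty^2-\lambda$. Its conjugate $h^*$ is therefore finite and continuous. Take $\Phi=h^*-\frac12\|A\cdot\|^2$. Then $\tilde G=h^*-\langle A^Td,\cdot\rangle+\frac12\|d\|^2$ is convex, with minimum $\frac12\|d\|^2-h(A^Td)=\min G_{\ell_0}$. Its minimizers form $\partial h(A^Td)$. This is the convex hull of the least squares solutions on the maximizing sets $S$, which are the minimizers of $G_{\ell_0}$. □

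For injective $A$, this $\tilde G$ is the usual convex envelope (compare [26]). For orthogonal columns, it is the CEL0 functional [21].

**Corollary 11.** *Under the assumptions of Theorem 8, choose an exact penalty $\Phi$ for each matrix.*

1. *If $\tilde G$ is always convex, then evaluating $\Phi$ to a prescribed precision is not tractable.*
2. *Suppose that $\Phi$ is locally Lipschitz and that testing $0\in\partial\Phi(x)$, in the sense of Clarke, is tractable. Then, for infinitely many of the matrices, some $x$ is a critical point of $\tilde G$ for $d=Ax$ without being a global minimizer.*

*Proof.* For the data of Theorem 7, $\tilde G$ has a minimizer of norm at most $8^N$. A convex function on $\mathbb R^N$ given by an evaluation oracle can be approximately minimized over a ball in time polynomial in the dimension and in the encoding lengths of the radius and the accuracy [18, Theorem 4.3.13]. A tractable $\Phi$ would therefore distinguish the two cases in the proof of Theorem 8.

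For the second statement, suppose that only finitely many matrices have such a point. When $d=Ax$, we have $\partial\tilde G(x)=\partial\Phi(x)$. Hence, for large $N$, the vector $x^\star$ of Theorem 7 satisfies $0\in\partial\Phi(x^\star)$ if and only if it minimizes $\tilde G$.

This is in turn equivalent to minimizing $G_{\ell_0}$. Indeed, any minimizer $x\ne x^\star$ of $G_{\ell_0}$ is a least squares solution supported in $F\cup V$, where $A$ is injective. It thus satisfies $\langle Ax,d\rangle<\|d\|^2=\langle Ax^\star,d\rangle$, and $x^\star$ is not a convex combination of such points. The test $0\in\partial\Phi(x^\star)$ would therefore distinguish the two cases as well. □

## 6 Conclusion

Unless NP ⊆ P/poly, the tractability that CEL0 provides for orthogonal columns extends to no sequence of polynomially incoherent, redundant matrices. The same holds for redundant restricted isometries of nearly optimal order. For these matrices, guarantees of exact global optimality such as those of [6, 7] must restrict the data, whatever penalty or efficient algorithm is used.

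The result has limits. The hard data have $n$ coefficients close to the threshold $\sqrt{2\lambda}$, so it does not conflict with approximation or recovery guarantees. Its gap is much smaller than the gaps known for specially built matrices [8, 15], and the exponent $\gamma$ has not been optimized. The reduction is randomized and uses advice about $A$. Highly coherent operators, such as those of deconvolution, are not covered.

## A Proof of Theorem 7 under (H2)

We take $F_0=\emptyset$ and replace Proposition 6 by a direct construction. Let $J$ be any set of $2M$ columns. Splitting it into groups of at most $k$ columns gives $\|A_J\|^2\le6N^\gamma$.

Any $k-1$ off-diagonal entries in a row of $Q$ have squares summing to at most $1/4$. In particular, the entries with square above $t_0$ contribute at most $1/4$ per row. Since $Q_{JJ}$ has trace $2M$ and rank at most $M$, we have $\|Q_{JJ}\|_F^2\ge4M$. Hence $\psi_{t_0}(Q_{JJ})^2\ge3M/2$.

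Let $\eta=N^{-10\gamma}$. Call $i\ne j$ *partners* if $|Q_{ij}|>\eta$. Each index has at most $\eta^{-2}/4$ partners. Say that two indices *conflict* if they are partners or share a partner. Each index conflicts with at most $\eta^{-4}$ others. Let $H$ be $Q$ with its diagonal and its partner entries set to zero. Lemma 5 applies with $\Lambda=\eta^{-2}$.

Sample $J$ at rate $\pi=\eta^{12}$, and obtain $U$ by deleting every element that conflicts with another sampled element. A non-conflicting pair lies in $U$ with probability at least $\pi^2/2$. The conflicting pairs contribute at most $2M\eta^{-4}t_0\le M/2$ to $\psi_{t_0}(Q_{JJ})^2$. Thus $\mathbb E\psi_{t_0}(Q_{UU})^2\ge\pi^2M/2$. As in Step 5 of Proposition 6, we can fix $U$ such that the conclusion of Lemma 5 holds and
$$\psi_{t_0}(Q_{UU})^2\ge\pi^2M/4\ge N^{-\omega}|U|.$$
Since $\|Q_{UU}-\mathrm{Id}\|\le2\sqrt\eta\le n^{-4}$, the construction of $F$, $V$ and $x^\star$ and the estimate (12) go through unchanged.

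Let $|T|\le n+1$. Every index has at most one partner in $U$. Let $T^+$ consist of $T\setminus U$ and its partners in $U$, so that $|T^+|\le k$. The Gram matrix of $U\cup T$ is within $4\sqrt\eta$ of the block diagonal matrix with blocks $Q_{T^+T^+}$ and $\mathrm{Id}$. Its smallest eigenvalue is therefore at least $0.45$. This gives (13) and settles the sets not containing $F$.

It remains to treat $S=S_Z\cup T$, with $1\le|T|\le n$ and $T$ disjoint from $F\cup V$. The residual of $S_Z$ is $Aw$, where $w$ is supported in $F\cup V$, $w_Z=y_Z$ and $\|w_{S_Z}\|=O(\sqrt{\eta n})$. For $j\in T$,
$$|\langle a_j,Aw\rangle|\le\tfrac12\|w\|_\infty+2\sqrt\eta\,\|w\|\le\tfrac12+o(1).$$
Adding $T$ thus lowers the squared residual by at most $\|A_T^TAw\|^2/0.45\le0.6|T|$. Hence $\Gamma(S)\ge\Gamma(S_Z)+0.4\ge|F|+n+1/4$. □
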